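# A THIRD ORDER POLYNOMIAL SYSTEM THAT NO ONE-HIDDEN-LAYER LOGISTIC NETWORK CAN REPRESENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Luzardo, Chassiakos and Rumbos used dynamical neural networks (DNNs) to reproduce the orbit structure of scalar systems, structurally unstable ones included, and left systems of higher order open. We show that their result does not extend to all polynomial systems in any order $n\ge3$. For each such $n$ we give a system of degree five, with a sphere of equilibria, that is not topologically equivalent to any DNN of the same order with one hidden layer of logistic neurons. The number of neurons and the real parameters are unrestricted. A continuum of equilibria is not in itself an obstruction: we also construct a planar DNN with eight neurons and an exact ring attractor.

## 1. Introduction

Sigmoid networks approximate maps and their derivatives on compact sets (Cybenko [2], Hornik et al. [7]), and recurrent networks approximate trajectories for finite time (Funahashi and Nakamura [5]). Luzardo, Chassiakos and Rumbos [8] asked for more. A network *represents* a system if it approximates its orbits and is also topologically equivalent to it. Their networks are the DNNs

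$$\dot x=N(x)=\sum_{j=1}^{k}c_j\,\sigma(w_j\cdot x+\theta_j),\qquad \sigma(z)=\frac1{1+e^{-z}},\tag{1}$$

where $x,c_j,w_j\in\mathbb R^n$ and $\theta_j\in\mathbb R$. The order $n$ stays fixed as neurons are added. Output biases and tanh neurons are included in this form. For $n=1$ and finitely many equilibria, they obtain the equivalence by matching derivatives at the equilibria.

Pacifico et al. [10] have since shown, in any order, that finitely many equilibria can be imposed exactly without losing universal approximation. Continua of equilibria have mostly been studied in recurrent models with a decay term. Noorman et al. [9] obtain exact ring attractors with threshold-linear neurons, while the finite sigmoid models examined by Ságodi et al. [12] only approximate them. These results do not tell us whether enough neurons, exactly tuned, can reproduce every polynomial phase portrait. We know of no polynomial system, of any order, for which this has been shown to be impossible.

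We prove that it is impossible for

$$\dot x_1=-(1-|x|^2)^2x_2,\qquad \dot x_2=(1-|x|^2)^2x_1,\qquad \dot x_3=\dots=\dot x_n=0\tag{2}$$

whenever $n\ge3$. No DNN (1) is topologically equivalent to (2) on any neighborhood of the unit sphere (Theorem 3.2). The equivalence may deform the sphere by an arbitrary homeomorphism, and no closeness of trajectories is required. We do not decide whether a polynomial counterexample exists for $n=2$.

The proof uses the complex poles of the sigmoid, as Fefferman [3] did to identify networks, and a theorem of Ax [1] to handle irrational weights. The closest algebraic results we know are those of Schinzel and of Pereira and Yuzvinsky. Schinzel [13] proved that, in characteristic zero, a sum of three or more nonconstant rational functions of separate variables has an irreducible numerator. Here there may be arbitrarily many dependent directions. Pereira and Yuzvinsky [11] bound the number of completely reducible members of a pencil by counting zeros of the Jacobian of a Gauss map. Our use of the bordered Hessian is an idea of the same kind.

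## 2. Flow equivalence near a hypersurface of equilibria

Let $n\ge2$. Let $\rho$ be a real polynomial whose zero set $\Sigma\subset\mathbb R^n$ is nonempty and compact, with $\nabla\rho\ne0$ on $\Sigma$. Let $g$ be a polynomial vector field that is tangent to $\Sigma$ and whose real zero set has dimension at most $n-2$. Consider

$$\dot x=\rho(x)^2g(x).\tag{3}$$

System (2) is of this form. A system $\dot x=N(x)$ is *topologically equivalent to (3) near $\Sigma$* if some homeomorphism $\varphi$, from an open neighborhood $O$ of $\Sigma$ onto an open set $O'\subset\mathbb R^n$, carries the orbits in $O$ onto the orbits in $O'$ and preserves their directions.

We call a map on $\mathbb R^n$ *essential* if there is no direction along which it is constant on every line. A connected real analytic hypersurface $S$ is *curved* if it lies in no affine hyperplane. Suppose that $S$ has local equation $f=0$, with $df\neq0$, and that $N=f^\mu G$ with $G$ analytic and not identically zero on $S$. Then $N$ *vanishes to order* $\mu$ on $S$, with *leading coefficient* $G|_S$.

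**Proposition 2.1.** Let $N$ be a real analytic vector field on $\mathbb R^n$ that is topologically equivalent to (3) near $\Sigma$. Then $N$ is essential. Moreover, it vanishes to an even order $\mu\ge2$ on some curved hypersurface $S$, with leading coefficient tangent to $S$.

**Proof.** Let $Z$ be the zero set of $N$, and let $Z^*$ be the set of points where $Z$ has local topological dimension $n-1$. Then $Z^*\cap O'=\varphi(\Sigma)$. No straight line contained in $Z^*$ meets $\varphi(\Sigma)$, since the intersection would be both open and compact in the line. Hence $N$ is essential. Also, every analytic hypersurface in $\varphi(\Sigma)$ is curved, since otherwise $N$ would vanish on a whole hyperplane meeting $\varphi(\Sigma)$.

An analytic set of dimension $n-1$ has regular points of that dimension. We can therefore choose $p\in\Sigma$ with $g(p)\ne0$ such that, near $\varphi(p)$, the set $Z$ is an analytic hypersurface $S=\{f=0\}$ and $N=f^\mu G$ with $\mu\geq1$ and $G\ne0$.

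If $G$ were transverse to $S$ at some point, a nonstationary orbit of $N$ would converge to that point in forward or backward time. No nonstationary orbit of (3) converges to a point of $\Sigma$ near $p$, because $g\neq0$ there and $\Sigma$ is invariant under $g$. Thus $G$ is tangent to $S$.

Take flow box coordinates $\xi$ centered at $p$ and $\eta$ centered at $\varphi(p)$, with

$$g=\partial/\partial\xi_1,\quad \Sigma=\{\xi_n=0\},\qquad G=\partial/\partial\eta_1,\quad S=\{\eta_n=0\}.$$

Fix a small $\varepsilon>0$ and let $I_\delta=\{(a,0,\dots,0,\delta):|a|\le\varepsilon\}$. For $\delta\ne0$ this is an orbit arc of (3), traversed with increasing $a$. Its image is therefore parallel to the $\eta_1$ axis. By continuity so is $\varphi(I_0)$, and by injectivity its endpoints have different values of $\eta_1$.

It follows that, for small $\delta$, the arcs $\varphi(I_\delta)$ and $\varphi(I_{-\delta})$ are traversed in the same direction. They lie on opposite sides of $S$, because $\varphi$ is open and each half of a small box around $p$ is connected. Hence $f^\mu$ has the same sign on both sides, and $\mu$ is even. □

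## 3. Dynamical neural networks and the limits of representation

We now show that a network cannot behave as in Proposition 2.1 when $n\ge3$. Throughout this section $n\ge 3$, and $N$ is an essential network of the form (1), with any number of outputs, that vanishes to order $\mu\geq 2$ on a curved hypersurface $S$. By the *tangent case* we mean that $N$ has $n$ outputs and its leading coefficient is tangent to $S$.

Group together the neurons whose nonzero weights are rational multiples of one another. Replace by a constant every neuron of weight zero and every group whose sum is constant. Let $\omega_1,\dots,\omega_r$ be a basis of the additive group generated by the remaining weights, and put

$$L(x)=(\omega_1\cdot x,\dots,\omega_r\cdot x),\qquad E=\exp\circ L:\mathbb R^n\to T=(\mathbb C^*)^r.$$

Since $N$ is essential, $L$ is injective and $r\ge n\ge3$.

Each group of neurons is a rational function of one primitive character (monomial) of $T$. This function has simple poles and is finite at $0$ and $\infty$. Partial fractions give $N=M\circ E$, where

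$$M=c_0+\sum_H\frac{c_H}{1-b_H\chi_H},\qquad c_H\ne0.\tag{4}$$

The sum is over finitely many distinct hypersurfaces $H=\{b_H\chi_H=1\}$. The primitive characters $\chi_H$ generate a subgroup of finite index in the character group. Two of the $H$ with dependent characters are disjoint.

A *coset* will mean a translate of a subtorus. Derivatives on $T$ are always taken in linear coordinates on its covering space $\mathbb C^r$. For a local equation $F$ of a hypersurface, define the bordered Hessian

$$K(F)=\det\begin{pmatrix}0&\nabla F^{T}\\ \nabla F&\nabla^2F\end{pmatrix}.$$

On $\{F=0\}$ we have $K(uF)=u^{r+1}K(F)$. At a smooth point, $K(F)$ vanishes exactly when the Gauss map has rank less than $r-1$.

**Lemma 3.1.** Let $V$ be the Zariski closure of $E(S)$ in $T$.

(a) $V$ is an irreducible hypersurface $\{F=0\}$, and it is not a coset.

(b) $M$ vanishes to order $\mu$ on $V$. In the tangent case, the leading coefficient of the vector field $LM$ is tangent to $V$.

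(c) Each $V\cap H$ is a finite union of cosets of codimension two.

(d) $K(F)$ is not identically zero on $V$.

**Proof.** (a) The variety $V$ is irreducible because $S$ is connected and analytic. Since $S$ is curved, no nontrivial character is constant on $E(S)$. Thus the functions $y_i=\omega_i\cdot x$ on $S$ are linearly independent over $\mathbb Q$ modulo constants. For analytic germs with this property, Ax's theorem [1, Theorem 3] states that

$$\operatorname{trdeg}_{\mathbb C}\mathbb C(y_1,\dots,y_r,e^{y_1},\dots,e^{y_r})\ge r+\operatorname{rank}(dy_1,\dots,dy_r).$$

The rank is $n-1$, and the $y_i$ contribute at most $n$ to the left side. Hence $\dim V\ge r-1$. As $M$ vanishes on $V$ but not on $T$, (a) follows.

(b) Take $F$ irreducible. Suppose that $d(F\circ E)$ vanished identically on $S$. Then $\partial_vF$ would vanish on $V$ for every $v\in L(\mathbb R^n)$. So $V$ would be invariant under the Zariski dense subgroup $E(\mathbb R^n)$, which is impossible. Therefore $F\circ E$ vanishes to order one on $S$. Both assertions now follow from the density of $E(S)$ in $V$.

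(c) At a point lying on exactly one $H$, the function $M$ tends to infinity, so the point is not in $V$. Every component of $V\cap H$ has codimension two, and is therefore a component of some $H\cap H'$.

(d) We use a classical fact [6, Section 2]: where the Gauss map of a complex analytic hypersurface has constant rank, its fibers are locally open subsets of affine subspaces.

Suppose $K(F)\equiv0$ on $V$. Then through a general point $V$ contains the exponential of a complex line. It contains its Zariski closure, and so a coset of a one-dimensional subtorus $T'$. There are countably many such subtori, and each set $\{p:pT'\subset V\}$ is Zariski closed. Hence $V$ is invariant under one of them.

Choose $H$ with $\chi_H$ nontrivial on this $T'$. Then $V=T'\cdot(V\cap H)$. By (c) and irreducibility $V$ is a coset, contrary to (a). □

By a *component* of $M$ we mean any nonzero function $U$ that is a complex linear combination of its coordinates. The proof rests on the rational function

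$$J_U=\left(U/F^\mu\right)^{r+1}K(F)^\mu\quad\text{on }V.\tag{5}$$

It does not depend on the choice of the local equation $F$, and a linear change of coordinates multiplies it by a nonzero constant. We will show that it has no poles.

Let $Y$ be one of the cosets in Lemma 3.1(c). A *branch along $Y$* is a germ of the normalization of $V$ at a general point of a prime divisor lying over $Y$. Lift to $\mathbb C^r$, and choose affine coordinates $(z_1,z_2,y)$, with $y\in\mathbb C^{r-2}$, in which $Y=\{z=0\}$. Write $b_H\chi_H=e^{\ell_H}$ with $\ell_H$ affine, taking $\ell_H=0$ on $Y$ when $H\supset Y$.

Put $\kappa(\zeta)=1/(1-e^\zeta)$. For $d\ge1$, let $\mathcal P_d$ be the span of $1$ and of the functions $\kappa^{(d-1)}(\ell_H(0,y))$ for which $\ell_H(0,y)$ is nonconstant. These spaces have two properties that we use repeatedly.

- Near a general point of a hyperplane $\{\lambda(y)=0\}$, every member of $\mathcal P_d$ is $a\lambda^{-d}$ plus a holomorphic function, with $a$ constant.
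- If $\partial$ is a derivative in a constant direction of $y$, then $\partial\mathcal P_d\subset\mathcal P_{d+1}$.

**Lemma 3.2.** Fix a branch along $Y$. After a linear change of $z$, put $z_1=t$ and $z_2=ts$. Then the branch is given by a convergent series in a fractional power of $t$,

$$z_2=\psi(t,y)=h(y)\,t^{1+\alpha}+\text{higher powers of }t,\tag{6}$$

with $\alpha>0$ rational and $h\not\equiv0$. Every component of $M$ has an expansion

$$U=t^{-1}\sum_{j\ge0}a_js^j+\sum_{i\ge j\ge0}u_{ij}(y)\,t^is^j,\qquad a_j\in\mathbb C,\quad u_{ij}\in\mathcal P_{i+1}.\tag{7}$$

**Proof.** Near a general point of $Y$ we have $M=A(z)+R(z,y)$, with $R$ holomorphic and $A=-\sum_{H\supset Y}c_H/\ell_H(z)$. By (4), the Taylor coefficients of $R$ of degree $i$ in $z$ belong to $\mathcal P_{i+1}$.

The normalization is smooth at the chosen point, and $y$ gives coordinates along the divisor. After exchanging $z_1$ and $z_2$ if necessary, $s=z_2/z_1$ is holomorphic there.

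Let $B=\prod_{H\supset Y}\ell_H$. The vector polynomial $BA$ is homogeneous of degree $\deg B-1$, and it vanishes on none of the lines $\ell_H=0$. On the branch $BA=-BR$. Dividing by $z_1^{\deg B-1}$ gives $(BA)(1,s)=0$ on the divisor. Thus $s$ is constant on the divisor, and this constant is not a pole of $A(1,s)$. A shear makes the constant zero, and (7) follows.

A root of $t$, together with $y$, gives local coordinates on the branch. This yields (6), since $\psi\not\equiv0$ by Lemma 3.1(d). □

Substitute $s=t^\alpha\xi$ in (7) and write

$$U=\sum_\tau t^\tau P_\tau(\xi),$$

where each $P_\tau$ is a polynomial in $\xi$ with coefficients depending on $y$. Let $\nu=\nu(U)$ be the least $\tau$ with $P_\tau\ne0$. Since $U$ vanishes to order at least $\mu$ on the branch,

$$P_\nu(h)=P_\nu'(h)=\dots=P_\nu^{(\mu-1)}(h)=0.\tag{8}$$

For $t\ne0$ we use $z_2-\psi$ as the local equation of $V$. On the branch,

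$$G_U:=\frac{U}{(z_2-\psi)^\mu}=\frac{\partial_{z_2}^\mu U}{\mu!}=t^{\nu-\mu(1+\alpha)}\left(\frac{P_\nu^{(\mu)}(h)}{\mu!}+o(1)\right).\tag{9}$$

Also $K(z_2-\psi)=\pm\det\nabla^2\psi$. After the $t$ row and the $t$ column of $\nabla^2\psi$ are multiplied by $t$, all entries are $O(t^{1+\alpha})$. Hence $K$ has order at least $(r-1)(1+\alpha)-2$ in $t$, and

$$\operatorname{ord}_tJ_U\ge(r+1)\,\nu(U)-2\mu(\alpha+2).\tag{10}$$

Call the branch *exceptional* if some component has $2\nu(U)<\mu(\alpha+2)$. Since $r\ge3$, the function $J_U$ can have a pole only on such a branch. Call a component *low* if $\nu(U)<\mu(1+\alpha)$.

**Lemma 3.3.** (a) Every component has $\nu\ge(\mu-1)(1+\alpha)$.

(b) If $U$ is low, then $\alpha$ is an integer, $\nu=\alpha D-1$ for an integer $D\ge\mu$, and

$$h^m\in\mathcal P_{\alpha m}\qquad\text{for }D-\mu<m\le D.\tag{11}$$

Moreover, $P_\nu^{(\mu)}(h)$ is a nonzero constant times $h^{D-\mu}$, and

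$$\psi=t^{1+\alpha}\left(h(y)+t\,h_1(y)+O(t^2)\right).\tag{12}$$

(c) If $2\nu(U)<\mu(\alpha+2)$, then $U$ is low, $\nu=(\mu-1)(1+\alpha)$, and $(\mu,\alpha,D)$ is $(2,1,3)$, $(2,2,2)$ or $(3,1,5)$.

**Proof.** A nonzero polynomial with a nonzero root of multiplicity at least $\mu$ has at least $\mu+1$ terms, by the Vandermonde determinant. At most one term of $P_\nu$ comes from the first sum in (7). A term $\xi^j$ from the second sum satisfies $\nu=i+\alpha j\ge j(1+\alpha)$. If $q$ is the denominator of $\alpha$, the exponents in $P_\nu$ are congruent modulo $q$. Therefore

$$\nu\ge(\mu-1)\,q\,(1+\alpha),$$

which proves (a).

If $U$ is low, this forces $q=1$, and all terms from the second sum have $j<\mu$. Hence

$$P_\nu=c\,\xi^D+\sum_{j<\mu}p_j(y)\xi^j,$$

with all $\mu+1$ terms present, $c$ constant, $D\ge\mu$ and $\nu=\alpha D-1$. By (7), $p_j\in\mathcal P_{\alpha(D-j)}$. Solving the linear equations (8) shows that $p_j$ is a constant multiple of $h^{D-j}$, and the constant is nonzero. This gives (11) and the assertion on $P_\nu^{(\mu)}(h)$. The implicit function theorem, applied to $\partial_\xi^{\mu-1}(t^{-\nu}U)=0$ at $t=0$, $\xi=h$, gives (12).

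Finally, the hypothesis of (c) makes $U$ low. The listed triples are the only positive integer solutions, with $\mu\geq2$, of

$$(\mu-1)(1+\alpha)\le\alpha D-1<\mu(\alpha+2)/2.\qquad\square$$

The next lemma shows that an exceptional branch is flatter than (10) assumes. It is the only place where tangency is used, and it requires $\dim Y=r-2\ge1$.

**Lemma 3.4.** Suppose that $\mu\ge3$, or that $\mu=2$ and we are in the tangent case. On every exceptional branch there is a derivative $\partial$, in a nonzero constant direction of $y$, such that $\partial h=\partial h_1=0$.

**Proof.** Let $U$ and $D$ be as in Lemma 3.3(c). By (11), $h=h^D/h^{D-1}$ extends meromorphically to all of $\mathbb C^{r-2}$.

*Step 1. With $m=2+2/\alpha$, there is $\partial\neq0$ such that*

$$\partial(h^m)\in\mathcal P_{2\alpha+3}.\tag{13}$$

If $h^m\in\mathcal P_{2\alpha+2}$, any direction will do. By (11) this covers $\mu=3$.

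Let $\mu=2$, so that $D=1+2/\alpha$ and $m=D+1$. By Lemma 3.3, every low component has $\nu=\alpha D-1$ or $\nu=\alpha(D+1)-1$. If the second value occurs, (11) again gives $h^m\in\mathcal P_{2\alpha+2}$. We may therefore assume that each component $U'$ is of one of two kinds:

- $G_{U'}=t^{-1-\alpha}(c\,h^{D-2}+o(1))$, with $c$ a nonzero constant;
- $\nu(U')\ge2+2\alpha$ and $G_{U'}=O(1)$.

We count the zero function as being of the second kind. In the coordinates $(z_1,z_2,y)$, the leading coefficient of $LM$ is then

$$(G_1,G_2,G_y)=t^{-1-\alpha}\left(h^{D-2}\,(c_1,c_2,c_y)+o(1)\right).$$

The constant vector $(c_1,c_2,c_y)$ is nonzero, because $L$ is injective and $U$ is of the first kind. Tangency means that

$$G_2=\psi_t\,G_1+\nabla_y\psi\cdot G_y.\tag{14}$$

The right side is $O(t^{-1})$, so $c_2=0$ and $G_2=O(1)$. The coefficient of $t^{-1}$ in (14) then gives $c_1=0$, so $G_1=O(1)$. Hence $c_y\ne0$. With $\partial=c_y\cdot\nabla_y$, equation (14) becomes $G_2=h^{D-2}\partial h+o(1)$.

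Let $P$ be the polynomial $P_{2+2\alpha}$ of the $z_2$ coordinate of $LM$. As in (8) and (9),

$$P(h)=P'(h)=0,\qquad \tfrac12P''(h)=h^{D-2}\partial h.$$

By (7), $P=c'\xi^5+p_2\xi^2+p_1\xi+p_0$, where $p_j\in\mathcal P_{2\alpha+3-\alpha j}$ and the constant $c'$ is zero unless $\alpha=1$.

If $c'=0$, then $p_0=p_2h^2=h^D\partial h$, which gives (13). If $c'\ne0$, then $\alpha=1$, $D=3$, and

$$p_1=15c'h^4-2h^2\partial h.$$

Both $p_1$ and $\partial(h^3)$ lie in $\mathcal P_4$. Thus $h^4\in\mathcal P_4$, and (13) holds again.

*Step 2. $\partial h=0$.* Consider

$$Q=\alpha\,h\,\partial^2h-(\alpha+1)(\partial h)^2.$$

Near a general point of a polar hyperplane $\{\lambda=0\}$ of $h$, (11) gives $h=a\lambda^{-\alpha}(1+O(\lambda^{\alpha D}))$ with $a$ a nonzero constant.

If $\partial\lambda=0$, it follows that $Q=O(\lambda^{\alpha(D-2)})$, which is bounded.

If $\partial\lambda\ne0$, then (13) shows that $\partial(h^m-a^m\lambda^{-2\alpha-2})$ is holomorphic. A transverse derivative raises the order of any pole, so $h^m-a^m\lambda^{-2\alpha-2}$ is itself holomorphic. Hence

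$$h=a\lambda^{-\alpha}\left(1+O(\lambda^{2\alpha+2})\right).$$

The expression $Q$ vanishes for $a\lambda^{-\alpha}$, and the remainder contributes $O(1)$. So $Q$ is bounded in this case too. Having no polar divisor, $Q$ is entire.

Choose an integer vector $v$ parallel to $Y$ along which every nonconstant $\ell_H|_Y$ varies. On each line $y_0+\zeta v$ the function $Q$ is $2\pi i$-periodic. By (11), $h$ is holomorphic and bounded on the set where all these $\ell_H$ satisfy $|\operatorname{Re}\ell_H|>1$. Cauchy's estimates show that the derivatives of $h$ tend to zero as $\operatorname{Re}\zeta\to\pm\infty$. By Liouville's theorem, $Q\equiv0$. The same argument proves that

$$u\in\mathcal P_d\ \text{ and }\ \partial u\text{ entire}\quad\Longrightarrow\quad\partial u=0.\tag{15}$$

The equation $Q=0$ says that $\partial^2(h^{-1/\alpha})=0$. On a general line in the direction of $\partial$ we thus have $h^D=(a_0+a_1\zeta)^{-\alpha D}$. By (11) this is also a finite sum of periodic meromorphic functions of $\zeta$, so a product of difference operators with nonzero steps annihilates it. But each such operator takes a rational function with a finite pole to another one. Hence $a_1=0$, and $\partial h=0$.

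*Step 3. $\partial h_1=0$.* Return to $U$, for which $\nu+1<\mu(1+\alpha)$. By (7), $P_{\nu+1}$ is the sum of at most one monomial with constant coefficient and of

$$\sum_{j<\mu}q_j\xi^j,\qquad q_j\in\mathcal P_{\nu+2-\alpha j}.$$

The terms of next order in the equations $U=0$ and $\partial_\xi^{\mu-1}U=0$ on the branch give

$$P_{\nu+1}(h)=0,\qquad P_\nu^{(\mu)}(h)\,h_1+P_{\nu+1}^{(\mu-1)}(h)=0.\tag{16}$$

Applying $\partial$ to the first equation yields $\sum_{j<\mu}h^j\,\partial q_j=0$.

Any polar hyperplane of a function $\partial q_j$ is transverse to $\partial$. Since $\partial h=0$, the function $h$ is finite and nonzero at a general point of that hyperplane. The terms having a pole there have poles of different orders, which cannot cancel. Thus every $\partial q_j$ is entire, and vanishes by (15). The second equation in (16), with Lemma 3.3(b), now gives $\partial h_1=0$. □

**Theorem 3.1.** Let $n\ge3$. An essential network on $\mathbb R^n$ with one hidden layer of logistic neurons vanishes to order at most two on any curved hypersurface. If it is a vector field and the order is two, its leading coefficient is not everywhere tangent to the hypersurface.

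**Proof.** Suppose otherwise, so that Lemma 3.4 applies. Choose a component $U$ that vanishes to order exactly $\mu$ on $V$. By Lemma 3.1(d), $J_U\not\equiv0$.

By (10), $J_U$ has no pole on a branch that is not exceptional. On an exceptional branch, (12) and Lemma 3.4 give $\partial\psi=O(t^{\alpha+3})$. Taking $\partial$ as a coordinate direction, one row of $\nabla^2\psi$ gains a factor $t^2$ over the estimate used for (10). This adds $2\mu$ to that bound. By Lemma 3.3(a),

$$\operatorname{ord}_tJ_U\ge(1+\alpha)\big[(r+1)(\mu-1)-2\mu\big]\ge0,$$

since $r\ge3$ and $\mu\ge2$. So $J_U$ has no pole on any branch.

It remains to examine $J_U$ at infinity. Let $X\supset T$ be a smooth complete toric variety on which every $\chi_H$ extends to a morphism to $\mathbb P^1$. It is obtained by refining the fan cut out by the exponents of the $\chi_H$ (see [4, Section 2.6]). Let $\bar V$ be the closure of $V$, let $\Pi_H=\{b_H\chi_H=1\}\subset X$, and let $\Pi=\bigcup\Pi_H$.

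The function $M$ is regular on $X\setminus\Pi$, and the invariant vector fields of $T$ are regular on $X$. Computing (5) with local equations of $\bar V$ shows that $J_U$ is regular on $\bar V\setminus\Pi$.

As in Lemma 3.1(c), every point of $\bar V\cap\Pi$ lies on two sets $\Pi_H,\Pi_{H'}$ with independent characters. These characters are finite and nonzero at the point, so they restrict to independent characters of its torus orbit. Thus $\Pi_H\cap\Pi_{H'}$ has codimension two in every orbit that it meets, and

$$\dim\big((\bar V\cap\Pi)\setminus T\big)\le r-3.\tag{17}$$

Consequently every prime divisor over $\Pi$ in the normalization of $\bar V$ gives one of the branches already treated. The function $J_U$ has no polar divisor on this complete normal variety, so it is constant.

Since $V$ is affine and of positive dimension, $\bar V$ meets some boundary divisor of $X$, in dimension $r-2$. By (17), the intersection contains a point outside $\Pi$. The invariant vector field $\partial_v$ belonging to the ray of that divisor vanishes on the divisor. For a local equation $F$ of $\bar V$, the functions $\partial_vF$ and $\partial_v\partial_iF$ therefore vanish at this point. This is a linear relation among the rows of the bordered Hessian, so $K(F)=0$ there. Hence the constant $J_U$ is zero, a contradiction. □

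**Theorem 3.2.** Let $n\ge3$, and let $\rho$ and $g$ be as in Section 2. No DNN (1) of order $n$, with any number of neurons and any real parameters, is topologically equivalent to (3) near $\Sigma$. In particular, no such DNN represents (2) on a neighborhood of the unit sphere.

**Proof.** The conclusion of Proposition 2.1 contradicts Theorem 3.1. □

**Remark 1.** The sphere can be made an attractor. Take $\rho=1-|x|^2$ and $g=(-x_2,x_1,0,\dots,0)+\rho x$. Then (3) has degree seven, and $\frac{d}{dt}|x|^2=2\rho^3|x|^2$. Every nonzero orbit approaches the unit sphere, and Theorem 3.2 still applies.

**Remark 2.** The proof of Theorem 3.1 does not use the reality of the biases. If complex biases are allowed, its hypothesis $n\ge3$ is sharp. In the plane, put $\lambda=\cosh x/\cosh y$ and let

$$d\Phi=\frac{(\lambda-2)^2\,d\lambda}{\lambda(\lambda^2-1)}.$$

The field $(-\Phi_y,\Phi_x)$ is a linear combination of $\tanh x$, $\tanh y$, $\tanh\frac{x\pm y}2$ and $\coth\frac{x\pm y}2$. The last two correspond to neurons with bias $i\pi$. This field vanishes to order two on the curve $\lambda=2$, with tangent leading coefficient.

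## 4. A planar example

One might suspect that a finite network can never have a closed curve of equilibria that attracts the flow, or that the flow runs along. Both can occur. Let $\beta>0$ satisfy $\cosh\beta=4$, and put

$$\tau(z)=\sigma(z-\beta)-\sigma(-z-\beta)=\frac{\sinh z}{\cosh z+4}.$$

Define a network with eight neurons by

$$\begin{aligned}N_1(x,y)&=\sigma(x)-\sigma(-x)-\tau(x+y)-\tau(x-y),\\ N_2(x,y)&=\sigma(y)-\sigma(-y)-\tau(x+y)+\tau(x-y).\end{aligned}\tag{18}$$

**Proposition 4.1.** The network (18) vanishes on the closed curve $\cosh x+\cosh y=3$. On a neighborhood of the closed region bounded by this curve, the DNNs with fields $(N_1,N_2)$ and $(-N_2,N_1)$ are topologically equivalent, respectively, to the systems with fields

$$(1-x^2-y^2)(x,y)\qquad\text{and}\qquad(1-x^2-y^2)(-y,x)$$

on a disc of radius greater than one.

**Proof.** Put $X=\cosh x$ and $Y=\cosh y$. Then

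$$(\cosh(x+y)+4)(\cosh(x-y)+4)=X^2+Y^2+8XY+15=6(1+X)(1+Y)+(X+Y-3)^2.$$

This is a hyperbolic form of the classical identity relating the sine and cosine of half the area of a spherical triangle. Set

$$W=\frac{X+Y-3}{\sqrt{(1+X)(1+Y)}}.$$

Divide the identity by $(1+X)(1+Y)$ and take logarithmic derivatives. Since $\sigma(x)-\sigma(-x)=\sinh x/(1+X)$, we obtain

$$(N_1,N_2)=-\nabla\log(6+W^2)=-\frac{2W}{6+W^2}\,\nabla W.\tag{19}$$

Furthermore,

$$W_x=\frac{(X-Y+5)\sinh x}{2(1+X)^{3/2}(1+Y)^{1/2}},$$

and symmetrically for $W_y$. On the compact convex set $C=\{X+Y\le4\}$ these derivatives have the signs of $x$ and $y$. Also $W(0,0)=-1/2$, and $W>0$ on the boundary of $C$.

For small $\delta>0$, the set $C\cap\{W<\delta\}$ is therefore an open topological disc filled by the origin and closed level curves of $W$. Each gradient line leaves the origin and crosses each of these curves once.

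Fix the origin, and send every other point to the point of radius $\sqrt{1+2W}$ whose polar angle is that of the crossing of its gradient line with $\{W=0\}$. This is an orientation preserving homeomorphism onto the disc of radius $\sqrt{1+2\delta}$. It takes level curves to circles and gradient lines to rays. By (19) it gives both equivalences. □

## 5. Conclusions

The representation of scalar systems in [8] rests on finitely many interpolation conditions, which can be met by adding neurons. A hypersurface of equilibria imposes infinitely many. Section 4 shows that a finite network can sometimes satisfy them all. From order three on, however, there are polynomial phase portraits that no logistic DNN of the same order with one hidden layer can reproduce.

Our argument does not cover further hidden layers, additional state variables, or systems with finitely many equilibria. It also leaves open whether every planar polynomial system is topologically equivalent to a DNN on each bounded region.
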